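# An exact weight condition and inertia without a safeguard for the Halpern-type algorithm for the generalized multiple-set split feasibility problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Eslamian's inertial Halpern-type algorithm for monotone inclusions and split fixed-point constraints in a 2-uniformly convex and uniformly smooth Banach space. We allow countably many constraints and vanishing weights. The step sizes are bounded below and stay a fixed proportion under their usual upper bounds. We give an explicit condition on the anchoring parameters and weights that yields strong convergence for every consistent problem. Whenever the condition fails, convergence fails for some problem in $L_{4/3}\oplus_2\mathbb R^2$. We also remove the rule that forces the inertial term to vanish. Interpolating inertial parameters may be chosen freely in $[0,\theta^*]$, $\theta^*<1$. A sufficiently small constant extrapolation works for all these problems and weights if and only if the norm satisfies a geometric condition. This condition holds in $L_p$, $1<p\le2$, and fails in a certain two-dimensional space.

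**Mathematics Subject Classification:** 47H05; 47J25; 46B20

**Keywords:** Monotone inclusion problem; Multiple-set split feasibility problem; Generalized demimetric mappings; Halpern iteration; Inertial extrapolation

## 1 Introduction

Let $E$ be a real Banach space with duality mapping $J$. Given monotone operators $A:E\to E^*$ and $B:E\to2^{E^*}$, the monotone inclusion problem asks for a point of $(A+B)^{-1}0$. Its basic solution method is forward–backward splitting [13]. Kimura and Nakajo [12] combined this method with Halpern's anchoring [10] and obtained strong convergence in 2-uniformly convex and uniformly smooth spaces.

The multiple-set split feasibility problem [6] adds constraints on linear images of the unknown. Such constraints can be described by the following mappings of Kawasaki and Takahashi [11].

**Definition 1.1** Let $F$ be smooth, strictly convex and reflexive, and let $\zeta\ne0$. A mapping $U:F\to F$ with $\operatorname{Fix}(U)\neq\emptyset$ is *$\zeta$-generalized demimetric* if
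$$\zeta\langle x-q,J_F(x-Ux)\rangle\ge\|x-Ux\|^2\qquad(x\in F,\ q\in \operatorname{Fix}(U)).$$

We work under the following hypothesis.

**(H)** $E$ is 2-uniformly convex and uniformly smooth, and $I=\{1,\dots,m\}$ or $I=\mathbb N$. For each $i\in I$:

- $A_i:E\to E^*$ is $\eta_i$-inverse strongly monotone and $B_i:E\to2^{E^*}$ is maximal monotone;
- $F_i$ is smooth, strictly convex and reflexive, and $T_i:E\to F_i$ is bounded and linear;
- $U_i:F_i\to F_i$ is $\zeta_i$-generalized demimetric and $\mathrm{Id}-U_i$ is demiclosed at $0$.

Moreover, $\Omega=\bigcap_i\Omega_i\ne\emptyset$, where $\Omega_i=\{x\in(A_i+B_i)^{-1}0:T_ix\in\operatorname{Fix}(U_i)\}$.

Eslamian [8] proposed the following algorithm, with $v,x_0,x_1\in E$:
$$
\begin{cases}
Jw_n=Jx_n+\theta_n(Jx_{n-1}-Jx_n),\\
Jz_{n,i}=Jw_n-r_{n,i}e^*_{n,i},\\
y_{n,i}=(J+\lambda_{n,i}B_i)^{-1}(Jz_{n,i}-\lambda_{n,i}A_iz_{n,i}),\\
Jx_{n+1}=\alpha_nJv+\sum_i\gamma_{n,i}Jy_{n,i}.
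\end{cases}\tag{1}
$$
Here $e_{n,i}=T_iw_n-U_iT_iw_n$ and $e^*_{n,i}=\operatorname{sgn}(\zeta_i)T_i^*J_{F_i}e_{n,i}$. Let $c,d$ be the constants of Lemma 2.1. When $e_{n,i}\ne0$, put
$$R_{n,i}=\frac{2\|e_{n,i}\|^2}{d|\zeta_i|\,\|e_{n,i}^*\|^2}.$$

**Theorem 1.2** ([8, Theorem 3.2]) *Assume (H) with $I$ finite. Let $\epsilon<r_{n,i}<R_{n,i}-\epsilon$ for some $\epsilon>0$, and let $0<\inf_n\lambda_{n,i}\le\sup_n\lambda_{n,i}<2c\eta_i$. Suppose that $\alpha_n,\gamma_{n,i}\in(0,1)$, $\alpha_n+\sum_i\gamma_{n,i}=1$, and*

(a) *$\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and $\liminf_n\gamma_{n,i}>0$ for every $i$;*

(b) *$0\le\theta_n\le\theta^*<1$ and $\theta_n\|Jx_n-Jx_{n-1}\|=o(\alpha_n)$.*

*Then $\{x_n\}$ converges strongly to the generalized projection $\Pi_\Omega v$.*

Condition (a) requires all constraints to be processed at every late step. In Hilbert spaces, anchored methods are known to converge under cyclic and intermittent controls [4, 5] and for countable families [7]. Barshad and Censor [3] study string averaging of infinitely many operators under admissible controls, and Madariaga [14] studies a randomly activated Haugazeau method. For unanchored products, Tseng [19] allows slowly growing gaps between the uses of an operator. These works give sufficient conditions.

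Condition (b) reduces the inertial term to a negligible error. Also, $\theta_n\ge0$ in (1) means interpolation between $x_n$ and $x_{n-1}$, while extrapolation corresponds to $\theta_n<0$. In Hilbert spaces, constant extrapolation without a safeguard goes back to Alvarez and Attouch [2] and has been combined with anchoring in [17].

In this paper, we determine how far (a) and (b) can be relaxed, under (H) and the step-size rule (S) of Section 3.

1. We replace (a) by a condition that is necessary and sufficient for convergence on all problems satisfying (H). No regularity of the parameter sequences is assumed (Theorems 3.4 and 3.6).
2. We show that the safeguard in (b) can be deleted in every space (Theorem 3.4).
3. We characterize the spaces in which a small constant extrapolation is always allowed (Theorems 3.4 and 3.7).

To our knowledge, both characterizations are new. The length scale used in the first is a discrete form of Otelbaev's function from the theory of weighted embeddings [15]. The geometric condition in the second is akin to the engulfing property of convex functions [9], and our estimate of the extrapolation term adapts the argument of [2].

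## 2 Preliminaries

Let $E$ be 2-uniformly convex and uniformly smooth. Then $J:E\to E^*$ is a bijection and is uniformly continuous on bounded sets. Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Expanding gives
$$\phi(p,y)=\phi(p,x)+\phi(x,y)+2\langle p-x,Jx-Jy\rangle .\tag{2}$$
Hence, if $Jx=\sum_kt_kJy_k$ is a convex combination, then
$$\sum_kt_k\phi(p,y_k)=\phi(p,x)+\sum_kt_k\phi(x,y_k).\tag{3}$$
We also use the nonnegative convex function
$$\Phi_x(h)=\phi\big(x,J^{-1}(Jx+h)\big)=\|Jx+h\|^2-\|x\|^2-2\langle x,h\rangle\qquad(h\in E^*).$$

**Lemma 2.1** ([20]) *There are $c>0$ and $d\ge1$ such that $\phi(x,y)\ge c\|x-y\|^2$ and $\Phi_x(h)\le d\|h\|^2$ for all $x,y\in E$ and $h\in E^*$.*

**Lemma 2.2** ([1, 11, 16]) *Under (H), each $A_i+B_i$ is maximal monotone and each $\operatorname{Fix}(U_i)$ is closed and convex. Thus $\Omega$ is closed and convex. The minimizer $p=\Pi_\Omega v$ of $\phi(\cdot,v)$ over $\Omega$ satisfies $\langle x-p,Jv-Jp\rangle\le0$ for all $x\in\Omega$.*

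A *schedule* consists of numbers $\alpha_n\in(0,1)$ and $\gamma_{n,i}\ge0$, $n\ge1$, such that $\alpha_n+\sum_i\gamma_{n,i}=1$ and only finitely many $\gamma_{n,i}$ are positive for each $n$. Only those indices are processed in (1). We write $\alpha(S)=\sum_{n\in S}\alpha_n$ and $\gamma_i(S)=\sum_{n\in S}\gamma_{n,i}$.

With the convention $\gamma_{k,i}=1$ for $k\le0$, define
$$\ell_i(n)=\min\Big\{L\in\mathbb N:\ L\sum_{|k-n|\le L}\gamma_{k,i}\ge1\Big\},$$
$$Q_i(n)=\{k:|k-n|\le\ell_i(n)/2\},\qquad \rho_i(n)=\ell_i(n)\,\alpha(Q_i(n)).$$
Then $\ell_i(n)\le n$ and $|\ell_i(n)-\ell_i(n')|\le|n-n'|$. If $\sum\alpha_n=\infty$, let $W_N$ be the shortest integer interval starting at $N$ with $\alpha(W_N)\ge1$. Note that $\alpha(W_N)<2$.

**Definition 2.3** A schedule is *effective* if $\sum_n\alpha_n=\infty$ and
$$\lim_{N\to\infty}\alpha\big(\{n\in W_N:\rho_i(n)>\varepsilon\}\big)=0\qquad\text{for all }i\in I,\ \varepsilon>0.\tag{W}$$

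Since $\rho_i(n)\ge\alpha_n$, every effective schedule has $\alpha_n\to0$.

**Definition 2.4** Let $\tau\in(0,1]$. The space $E$ is *$\tau$-balanced* if $\Phi_x(\tau h)\le\Phi_x(-h)$ for all $x\in E$ and $h\in E^*$. It is *balanced* if this holds for some $\tau$.

## 3 Main results

We impose the following rule on the step sizes of the processed indices.

**(S)** There are $\sigma\in(0,1)$ and $\epsilon_i>0$ such that $\epsilon_i\le\lambda_{n,i}\le2\sigma c\eta_i$, and $\epsilon_i\le r_{n,i}\le\sigma R_{n,i}$ whenever $e_{n,i}\neq0$.

The choice $r_{n,i}=\sigma R_{n,i}$ is always possible and does not require $\|T_i\|$. We begin with three lemmas. The first collects estimates from [8, 12] in the form we need.

**Lemma 3.1** *Assume (H) and (S), and let $p\in\Omega$. If $\gamma_{n,i}>0$, then*
$$\Delta_{n,i}:=\phi(p,w_n)-\phi(p,y_{n,i})\ge(1-\sigma)\big(\phi(y_{n,i},z_{n,i})+\phi(z_{n,i},w_n)\big).$$
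*If $i$ is fixed, $\Delta_{n_k,i}\to0$ and $w_{n_k}\rightharpoonup x$, then $x\in\Omega_i$.*

*Proof* We omit the indices. Definition 1.1 gives $\langle w-p,e^*\rangle\ge\|e\|^2/|\zeta|$. If $e=0$, then $z=w$. Otherwise $e^*\ne0$, and (2) and Lemma 2.1 yield
$$\phi(p,w)-\phi(p,z)\ge dr(R-r)\|e^*\|^2\ge(1-\sigma)\max\Big\{\phi(z,w),\frac{2\epsilon_i\|e\|^2}{|\zeta|}\Big\}.\tag{4}$$

Next, $(Jz-Jy)/\lambda-Az\in By$ and $-Ap\in Bp$. Therefore
$$\langle y-p,Jz-Jy\rangle\ge\lambda\eta\|Az-Ap\|^2-\lambda\|y-z\|\|Az-Ap\|\ge-\frac{\lambda}{4\eta}\|y-z\|^2 .$$
By (2), $\phi(p,z)-\phi(p,y)\ge(1-\sigma)\phi(y,z)$. This proves the inequality.

Along the given sequence, $e$, $z-w$ and $y-z$ tend to $0$. Demiclosedness gives $Tx\in\operatorname{Fix}(U)$. Also $y\rightharpoonup x$, and the elements $(Jz-Jy)/\lambda+Ay-Az$ of $(A+B)y$ tend to $0$. Maximality gives $0\in(A+B)x$. □

The second lemma is a discrete inequality of Hardy type.

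**Lemma 3.2** *Fix $i\in I$, $\varepsilon>0$, a finite interval $W\subset\mathbb N$ and $f:\mathbb N\to[0,1]$. Put $\mathcal E(S)=\sum_{n\in S}\big((f_{n+1}-f_n)^2+\gamma_{n,i}f_n^2\big)$. Then*
$$\alpha\big(\{n\in W:f_n=1,\ \rho_i(n)\le\varepsilon\}\big)\le128\,\varepsilon\,(1+\mathcal E(W)).$$

*Proof* We omit $i$. For $k\in\mathbb Z$ and $L\ge1$, let
$$S(k,L)=\{n:\rho(n)\le\varepsilon,\ \ell(n)\ge L,\ |n-k|\le2\ell(n)\}.$$
Its points with $2^jL\le\ell(n)<2^{j+1}L$ lie in 16 intervals of length $2^{j-1}L$. If one of these intervals contains such a point $n$, its integers lie in $Q(n)$ and have $\alpha$-mass at most $\varepsilon/(2^jL)$. Summing over $j\ge0$ gives
$$\alpha(S(k,L))\le32\varepsilon/L.\tag{5}$$

Put $P(n)=\{k:|k-n|\le\ell(n)\}$. If $f_n=1$ and $P(n)\subset W$, then
$$\mathcal E(P(n))\ge\frac1{4\ell(n)}.\tag{6}$$
Indeed, if $f\ge1/2$ on $P(n)$, this follows from the definition of $\ell(n)$. Otherwise $f$ drops by $1/2$ within $\ell(n)$ steps, and we apply the Cauchy–Schwarz inequality.

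Now consider the set in the statement. Its points with $P(n)\not\subset W$ belong to $S(\min W-1,1)\cup S(\max W+1,1)$, so they have mass at most $64\varepsilon$.

Among the other points, choose $n_1$ with least $\ell(n_1)$. Discard all $n$ for which $P(n)$ meets $P(n_1)$, and repeat. The points discarded in round $j$ belong to $S(n_j,\ell(n_j))$. By (5) and (6), their mass is at most $128\varepsilon\,\mathcal E(P(n_j))$. The sets $P(n_j)$ are disjoint subsets of $W$, and the result follows. □

**Lemma 3.3** (i) *The space $E$ is balanced if and only if there is $\vartheta\in(0,1]$ such that*
$$\|\xi+\vartheta h\|\le\|\xi-h\|\quad\text{whenever }\xi,h\in E^*,\ \langle J^{-1}\xi,h\rangle=0.\tag{7}$$

(ii) *Hilbert spaces and the spaces $L_p$, $1<p\le2$, are balanced.*

(iii) *If $E$ is $\tau$-balanced, then for all $x,x',y\in E$,*
$$2\langle y-x,Jx-Jx'\rangle\le\tfrac1\tau\big(\phi(y,x)+\phi(x,x')\big),\qquad\phi(y,x')\le\tfrac2\tau\big(\phi(y,x)+\phi(x,x')\big).\tag{8}$$

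*Proof* (i) A $\tau$-balanced space satisfies (7) with $\vartheta=\tau$. Conversely, assume (7) and put $\tau=\min\{\vartheta/27,1/(8\sqrt d)\}$. The case $x=0$ is trivial, so let $\|x\|=1$.

Write $h=tJx+k$ with $\langle x,k\rangle=0$. The function $\psi(s)=\|Jx+sk\|^2-1$ is convex and nonnegative, and $\psi(0)=0$. By (7), $\psi(\vartheta s)\le\psi(-s)$. For $|\lambda t|\le1/2$,
$$\Phi_x(\lambda h)=\lambda^2t^2+(1+\lambda t)^2\psi\big(\lambda/(1+\lambda t)\big).$$
If $|t|\le1/2$, it follows that
$$\Phi_x(\tau h)\le t^2+\tfrac94\psi(2\tau)\le t^2+\tfrac14\psi(2\vartheta/3)\le t^2+\tfrac14\psi(-2/3)\le\Phi_x(-h).$$
If $|t|>1/2$, then
$$\Phi_x(-h)\ge\max\{t^2,(\|Jx-h\|-1)^2\}\ge\|h\|^2/64\ge\Phi_x(\tau h).$$

(ii) Hilbert spaces are 1-balanced. For $L_p$, let $q\ge2$ be the conjugate exponent. By homogeneity and compactness, the function
$$b(s,t)=|s+t|^q-|s|^q-q|s|^{q-2}st$$
is comparable to $(|s|+|t|)^{q-2}t^2$. Hence $b(s,\vartheta t)\le b(s,-t)$ for a small $\vartheta$ depending only on $q$. Integration gives (7), since the linear terms have integral zero.

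(iii) Applying (2) to $\phi(y,J^{-1}(Jx+h))\ge0$ gives $2\langle y-x,h\rangle\le\phi(y,x)+\Phi_x(h)$. Take $h=\tau(Jx-Jx')$ to obtain the first inequality. The second then follows from (2). □

We now state the convergence theorem.

**Theorem 3.4** *Assume (H) and (S), and let the schedule be effective. Let $\theta^*\in[0,1)$, and let $\theta_n\in[-\vartheta,\theta^*]$ be arbitrary, where either*

(i) *$\vartheta=0$; or*

(ii) *$E$ is $\tau$-balanced and $0<\vartheta\le2^{-10}\tau^4(1-\sigma)(1-\theta^*)^2$.*

*Then the sequence generated by (1) converges strongly to $\Pi_\Omega v$.*

*Proof* Put $p=\Pi_\Omega v$, $u=Jv-Jp$, and
$$D_n=\phi(p,x_n),\quad\delta_n=D_n-D_{n-1},\quad q_n=\phi(x_n,x_{n-1}),$$
$$b_n=2\langle x_{n+1}-p,u\rangle^+,\quad m_n=\theta^*\delta_n^-+\vartheta\delta_n^+ .$$
Let $\vartheta'=0$ in case (i) and $\vartheta'=\vartheta/\tau$ in case (ii). We consider only $n$ so large that $\alpha_n\le1/2$. The letter $C$ denotes constants independent of $n$ and $N$.

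*Step 1: a Lyapunov inequality.* Let $\omega_n=\phi(w_n,x_n)$ if $\theta_n\ge0$, and $\omega_n=0$ otherwise. We claim that
$$\phi(p,w_n)\le D_n+m_n+2\vartheta'q_n-(1-\theta^*)\omega_n.\tag{9}$$
For $\theta_n\ge0$ this follows from (3). For $\theta_n=-t<0$, identity (2) gives
$$\phi(p,w_n)=D_n+\phi(x_n,w_n)+t(\delta_n+q_n).$$
Convexity and balance give $\phi(x_n,w_n)\le\vartheta'q_n$, which proves (9).

By (2), $\phi(p,v)-\phi(x_{n+1},v)\le b_n$. Applying (3) to the last line of (1) and using (9), we obtain
$$\delta_{n+1}\le(1-\alpha_n)(m_n+2\vartheta'q_n)+\alpha_nb_n-\alpha_nD_n-g_n,\tag{10}$$
where
$$g_n=(1-\alpha_n)(1-\theta^*)\omega_n+\sum_i\gamma_{n,i}\big(\Delta_{n,i}+\phi(x_{n+1},y_{n,i})\big)\ge0 .$$

In case (ii) we also have
$$q_{n+1}\le Lg_n+\tfrac14q_n,\qquad L=\frac{16}{\tau^3(1-\sigma)(1-\theta^*)}.\tag{11}$$
To see this, apply (8) twice along $x_{n+1},y_{n,i},z_{n,i},w_n$ and average with the weights $\gamma_{n,i}$. By Lemma 3.1,
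$$\phi(x_{n+1},w_n)\le\frac8{\tau^2(1-\sigma)}\sum_i\gamma_{n,i}\big(\Delta_{n,i}+\phi(x_{n+1},y_{n,i})\big).$$
If $\theta_n\ge0$, then $q_{n+1}\le\frac2\tau(\phi(x_{n+1},w_n)+\omega_n)$ by (8). If $\theta_n<0$, then (2) and (8) give $\phi(x_{n+1},w_n)\ge q_{n+1}-\vartheta'(q_{n+1}+q_n)$, and $\vartheta'\le1/8$. In both cases (11) follows.

Define
$$V_n=D_n+\frac{m_n}{1-\vartheta}+16\vartheta'q_n,\qquad\nu=1-\frac{\theta^*}{1-\vartheta}\ge\frac{1-\theta^*}2 .$$
The function $\Psi(\delta)=\delta+(\theta^*\delta^-+\vartheta\delta^+)/(1-\vartheta)$ is increasing. It satisfies $\Psi(X-Y)\le X/(1-\vartheta)-\nu Y$ for $X,Y\ge0$. Since $V_{n+1}=D_n+\Psi(\delta_{n+1})+16\vartheta'q_{n+1}$, inequality (10) gives
$$V_{n+1}\le(1-\nu\alpha_n)D_n+\frac{(1-\alpha_n)m_n}{1-\vartheta}+4\vartheta'q_n+16\vartheta'q_{n+1}-\nu g_n+2\alpha_nb_n .$$
In case (ii), use (11) and $16\vartheta'L\le\nu/2$. In either case we get
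$$V_{n+1}\le(1-\nu\alpha_n)V_n-\tfrac\nu2g_n+2\alpha_nb_n.\tag{12}$$

As $2b_n\le C\sqrt{V_{n+1}}$, it follows that $V_{n+1}\le\max\{V_n,(C/\nu)^2\}$. Thus $\{V_n\}$, $\{x_n\}$, $\{w_n\}$ and $\{b_n\}$ are bounded. Summing (12) gives
$$\sum_{n\in W_N}g_n\le C.\tag{13}$$

*Step 2: the displacements.* Lemmas 2.1 and 3.1 give $\|x_{n+1}-w_n\|^2\le Cg_n$. If $\theta_n\ge0$, then $\|w_n-x_n\|^2\le Cg_n$. If $\theta_n<0$, then $\|w_n-x_n\|^2\le Cq_n$, and in case (ii) we have $\sum_{W_N}q_n\le C$ by (11) and (13). Hence
$$\sum_{n\in W_N}\big(\|x_{n+1}-w_n\|^2+\|w_{n+1}-w_n\|^2\big)\le C.\tag{14}$$

*Step 3: we show that*
$$\lim_{N\to\infty}\sum_{n\in W_N}\alpha_nb_n=0.\tag{15}$$
For $k\in\mathbb N$, put
$$Z_{i,k}=\{p\}\cup\{w_j:\gamma_{j,i}>0,\ \Delta_{j,i}\le1/k\}.$$
Fix $\varepsilon>0$. There is $k$ such that
$$\operatorname{dist}(w_n,Z_{i,k})<1/k\ \text{ for all }i\in I,\ i\le k\quad\Longrightarrow\quad\langle w_n-p,u\rangle\le\varepsilon.\tag{16}$$
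Otherwise, take a counterexample for each $k$ and a weak cluster point $x$ of these points. Lemma 3.1 gives $x\in\Omega_i$ for every $i$, while $\langle x-p,u\rangle\ge\varepsilon$. This contradicts Lemma 2.2.

Fix such a $k$. For $i\le k$, put $f_n=\min\{1,k\operatorname{dist}(w_n,Z_{i,k})\}$. If $\gamma_{n,i}f_n>0$, then $\Delta_{n,i}>1/k$. Therefore
$$(f_{n+1}-f_n)^2+\gamma_{n,i}f_n^2\le k^2\|w_{n+1}-w_n\|^2+kg_n .$$
By (13) and (14), the numbers $\mathcal E(W_N)$ are bounded. Apply Lemma 3.2 with an arbitrarily small parameter and use (W). This gives
$$\alpha(\{n\in W_N:f_n=1\})\to0 .$$

Outside these finitely many exceptional sets, (16) gives $b_n\le2\varepsilon+2\|u\|\|x_{n+1}-w_n\|$. Furthermore, by (14),
$$\sum_{W_N}\alpha_n\|x_{n+1}-w_n\|\le C\sup_{n\ge N}\sqrt{\alpha_n}\to0 .$$
The upper limit in (15) is therefore at most $4\varepsilon$, which proves (15).

*Step 4: conclusion.* By (12) and (15), $V_{\max W_N+1}\le e^{-\nu}V_N+o(1)$ and $\max_{W_N}V_n\le V_N+o(1)$. Applying this to consecutive intervals gives $V_n\to0$. Hence $x_n\to p$. □

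**Remark 3.5** Condition (a) of Theorem 1.2 implies effectiveness (Corollary 4.1). The step-size rule of that theorem implies (S) when the $r_{n,i}$ are bounded.

For unbounded $r_{n,i}$, our proof also gives Theorem 1.2 without the safeguard in (b). Step 1 with $\vartheta=0$ uses only $\Delta_{n,i}\ge0$. The middle term of (4) is at least $d\epsilon^2\|e^*\|^2$, and $\|e\|^2\le|\zeta|\|w-p\|\|e^*\|$. Suppose that (a) holds and $g_n+g_{n+1}\to0$ along a subsequence. Then $x_{n+1}-y_{n,i}$, $y_{n,i}-z_{n,i}$, $w_{n+1}-x_{n+1}$ and $e_{n+1,i}$ tend to $0$ along it. So the corresponding weak cluster points of $x_{n+1}$ lie in $\Omega$, and $b_n\to0$ along the subsequence. Thus, for every $\varepsilon>0$, we have $b_n\le\varepsilon+C_\varepsilon(g_n+g_{n+1})$ for large $n$. Now (13) yields (15), and Step 4 applies.

Next we show that no other schedule works.

**Theorem 3.6** *Suppose that a schedule is not effective. Then there is a problem satisfying (H) in $E=L_{4/3}[0,1]\oplus_2\mathbb R^2$, with step sizes satisfying (S) for $\sigma=1/2$, such that the sequence (1) with $\theta_n\equiv0$ does not converge strongly to $\Pi_\Omega v$ for suitable $v$ and $x_1$.*

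*Proof* We take $A_j=B_j=0$, $F_j=E$ and $T_j=\mathrm{Id}$, so that $y_{n,j}=z_{n,j}$. If $\sum\alpha_n<\infty$, take $U_j=\mathrm{Id}$ and $x_1\ne v$. Then $\Omega=E$, and $Jx_n-Jv$ has a nonzero limit.

Assume from now on that $\sum\alpha_n=\infty$ and that (W) fails for the index $i$. We drop $i$ from $\gamma_{n,i}$, $\ell_i$, $Q_i$ and $\rho_i$. The construction exploits the failure of weak continuity of $J$.

*Step 1: a family of functions.* We have $E^*=L_4\oplus_2\mathbb R^2$ and $J^{-1}(\xi,b,t)=(\tilde\xi,b,t)$, where $\tilde\xi=\xi^3/\|\xi\|_4^2$. Let $X_j$ be $2\pi/3$ times the $j$th ternary digit, and put
$$\omega_j(f)=\cos\big(X_j+\pi(1-f)/6\big),\qquad f\in[0,1].$$
These functions have mean zero, and $\|\omega_j(f)-\omega_j(f')\|_\infty\le|f-f'|$.

For $\xi=s+a\omega_j(f)$ with $s>0$ and $a\ge0$, write $\mathcal N(s,a,f)=\|\xi\|_4$. Direct integration gives
$$\mathcal N^4=s^4+3s^2a^2+sa^3\sin\tfrac{\pi f}2+\tfrac38a^4,\qquad\mathcal N^2\!\int\tilde\xi=s^3+\tfrac32sa^2+\tfrac14a^3\sin\tfrac{\pi f}2 .$$
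Thus $\max\{s,3a/4\}\le\mathcal N\le s+a$. There are absolute constants $c_1\in(0,1]$ and $C_1$ such that
$$c_1s\le\int\tilde\xi\le C_1(s+fa),\tag{17}$$
and, when $s\le a$,
$$\int\tilde\xi\ge c_1fa,\qquad\partial_a\mathcal N\ge c_1,\qquad\langle\tilde\xi,\omega_j(f)\rangle=\mathcal N\,\partial_a\mathcal N\ge c_1a.\tag{18}$$

Put $\kappa=c_1/(16d)$ and $K=64d/c_1^2$, and define
$$s_1=1,\qquad s_{n+1}=\alpha_n+(1-\alpha_n-\kappa\gamma_n)s_n\in(0,1].\tag{19}$$
Suppose first that $s_n\not\to0$. Take $U_i=0$, $r_{n,i}=\kappa$, $U_j=\mathrm{Id}$ for $j\ne i$, and $x_1=v=(1,0,0)$. Then $\Omega=\{0\}$ and $x_n=s_nv$, so we are done.

Hence assume $s_n\to0$. Then $\alpha_n\to0$. Summing (19) shows that $\alpha(S)\to0$ uniformly over intervals $S$ with $\gamma(S)\le1$ as $\min S\to\infty$.

*Step 2: test sequences.* There are $\delta,M>0$ and arbitrarily late finite intervals $H$ with the following property. Some $f:\mathbb N\to[0,1]$ vanishes at $\min H$ and outside $H$, and satisfies
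$$\alpha(H)\le3,\quad\sum_H\alpha_nf_{n+1}\ge\delta,\quad\sum_H\big((f_{n+1}-f_n)^2+\gamma_n(f_n+f_{n+1})\big)\le M.\tag{20}$$
Moreover, $\max_H(|f_{n+1}-f_n|+\gamma_nf_n)$ tends to $0$ along these intervals.

To prove this, choose $\varepsilon,\delta>0$ such that $S_N=\{n\in W_N:\rho(n)>\varepsilon\}$ has $\alpha(S_N)\ge2\delta$ for infinitely many $N$. Since $\alpha_n\to0$, we have $\min_{S_N}\ell\to\infty$. A minimal cover of $S_N$ by intervals $Q(n_j)$, $n_j\in S_N$, covers each integer at most twice. With $\ell_j=\ell(n_j)$, put
$$f_k=\max_j\min\big\{1,(3-4|k-n_j|/\ell_j)^+\big\},\qquad\hat Q_j=\{k:|k-n_j|\le3\ell_j/4+1\},$$
and let $H=W_N\cup\bigcup_j\hat Q_j$.

For large $N$, minimality of $\ell_j$ gives $\gamma(\hat Q_j)<1/(\ell_j-1)$. Also $\min\hat Q_j\ge N/4-1$. Hence $\alpha(\hat Q_j)\to0$ uniformly. As $H$ is the union of $W_N$ and at most two of the $\hat Q_j$, we get $\alpha(H)\le3$.

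The last sum in (20) is at most
$$\sum_j\frac{12}{\ell_j}\le\frac{12}\varepsilon\sum_j\alpha(Q(n_j))\le\frac{72}\varepsilon=:M.$$
Finally, $|f_{k+1}-f_k|\le4/\min_j\ell_j$, and $f=1$ on $S_N$. This gives the remaining assertions.

*Step 3: reduction to a trajectory.* Let $Y_0=\operatorname{span}\{(1,0,0),(0,0,1)\}$ and $Y_1=\mathbb R(0,0,1)$. Put $v=(1,1,0)$ and $x_1=(1,1,1)$. We shall construct $h_n=(h_n',h_n'',0)$ with $\int h_n'=0$, and $k_n=(k_n',0,0)$, such that the sequence
$$Jx_{n+1}=\alpha_nJv+(1-\alpha_n)(Jx_n-h_n)-\gamma_nk_n\tag{21}$$
has the following properties.

- (P1) $h_n\ne0$, $\langle x_n,h_n\rangle\ge2d\|h_n\|^2$ and $\langle x_n,k_n\rangle\ge2d\|k_n\|^2$.
- (P2) Every weak limit of a subsequence of $\{x_n\}$ lies in $Y_0$. It lies in $Y_1$ if $\langle x_n,k_n\rangle\to0$ along that subsequence.
- (P3) $x_n\not\to0$.

We first check that this suffices. The points $x_n$ are distinct, since their last coordinates decrease strictly. For $j\neq i$, put $G_j(x_n)=h_n$ and $Y^j=Y_0$. Put $G_i(x_n)=h_n+k_n$ and $Y^i=Y_1$. At all other points, let $G_j(x)=d^{-1}J(x-P_{Y^j}x)$, where $P_{Y^j}$ is the metric projection.

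The values of $G_j$ annihilate $Y^j$, its zero set is $Y^j$, and $\langle x,G_j(x)\rangle\ge d\|G_j(x)\|^2$. Thus $U_j=\mathrm{Id}-J^{-1}G_j$ is $(1/d)$-generalized demimetric with $\operatorname{Fix}(U_j)=Y^j$.

To check demiclosedness, let $x^k\rightharpoonup x$ and $G_j(x^k)\to0$. After passing to a subsequence, either the $x^k$ avoid the trajectory or they form a subsequence of it. In the first case $\operatorname{dist}(x^k,Y^j)\to0$. In the second, (P1) and (P2) apply. So $x\in Y^j$.

Here $R_{n,j}=2$, and (1) with $r_{n,j}=1$ is exactly (21). Since $\Omega=Y_1$ and $\Pi_\Omega v=0$, property (P3) proves the theorem.

*Step 4: construction of the trajectory.* We proceed in stages $j=1,2,\dots$ Write $Jx_n=(\xi_n,b_n,t_n)$. In stage $j$ we shall have
$$\xi_n=s_n+\chi_n,\qquad\chi_n=a_n\omega_{j-1}(0)\ \text{ or }\ \chi_n=a_n\omega_j(f_n),$$
starting from $a_1=0$. Put $\beta=2^{-j}$ and $a^*=\beta/40$. Throughout the stage, choose $h_n''$ so that
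$$b_{n+1}=\max\big\{\beta,\ \alpha_n+(1-\alpha_n)(1-\tfrac1{2d})b_n\big\}.$$
Then $0<h_n''\le b_n/(2d)$, so $b_nh_n''\ge2d(h_n'')^2$. Each stage has three phases. In the first two, $f_n=0$ and $k_n'=\kappa s_n$.

*First phase.* Take $h_n'=0$, so that $a_{n+1}=(1-\alpha_n)a_n$. Continue until $b_n=\beta$, $a_n\le a^*$, and
$$s_k\le a^*,\qquad\alpha_k\le\beta/(160d)\qquad\text{for all }k\ge n.$$
This takes finitely many steps. For the rest of the stage, $b_n=\beta$ and $\alpha_n/2\le h_n''\le2\alpha_n$.

*Second phase.* Move $\chi_n$ along the segment to $0$, and then along the segment to $a^*\omega_j(0)$, with $\|\chi_{n+1}-\chi_n\|\le\alpha_n$. This takes finitely many steps, because $\sum\alpha_n=\infty$. Then keep $\chi_n$ fixed until the start of an interval $H$ from Step 2, chosen as late as is needed below.

This motion is produced by $h_n'=\chi_n-\chi_{n+1}/(1-\alpha_n)$. We have $\|h_n'\|\le3\alpha_n$ and $\|\xi_n\|\le\beta/20$. Consequently,
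$$\langle x_n,h_n\rangle\ge\alpha_n\beta/4\ge26d\alpha_n^2\ge2d\|h_n\|^2 .$$

*Third phase.* Let $n\in H$, and put $\mathcal N_n=\|\xi_n\|$ and $\varphi_n=|f_{n+1}-f_n|$. We may assume $\varphi_n\le1/K$. Suppose that $s_n\le a_n/2$, which we verify below. By (18) and the intermediate value theorem, there is $a'$ with
$$|a'-a_n|\le3a_n\varphi_n/c_1\le a_n/2,\qquad\mathcal N(s_n,a',f_{n+1})=(1-K\varphi_n^2)\mathcal N_n .$$
Set
$$\xi'=s_n+a'\omega_j(f_{n+1}),\qquad h_n'=\xi_n-\xi',\qquad k_n'=\kappa\big(s_n+f_na'\omega_j(f_{n+1})\big).$$
Then $\|h_n'\|\le4a_n\varphi_n/c_1$, and
$$\langle\tilde\xi_n,h_n'\rangle\ge\mathcal N_n(\mathcal N_n-\|\xi'\|)=K\varphi_n^2\mathcal N_n^2\ge2d\|h_n'\|^2 .$$
By (18), $\langle\tilde\xi_n,a'\omega_j(f_{n+1})\rangle\ge c_1a_n^2-\mathcal N_n\|h'_n\|\ge c_1a_n^2/2$. Together with (17), this gives
$$\langle x_n,k_n\rangle\ge\tfrac12\kappa c_1(s_n^2+f_na_n^2)\ge2d\|k_n\|^2.\tag{22}$$
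Inequality (22) also holds in the first two phases, so (P1) holds at every step.

By (21),
$$\xi_{n+1}=(1-\alpha_n-\kappa\gamma_nf_n)\xi'+\alpha_n-\kappa\gamma_n(1-f_n)s_n .$$
This has the required form, with mean $s_{n+1}$. Pair it with the unit vector $\tilde\xi'/\|\xi'\|$ and use (17) and (18). We obtain
$$\mathcal N_{n+1}\ge(1-\mu_n)\mathcal N_n+\tfrac{c_1}2\alpha_nf_{n+1}-2C_1\gamma_ns_n\Big(\frac{s_n}{\mathcal N_n}+f_{n+1}\Big),\tag{23}$$
where $\mu_n=\alpha_n+\gamma_nf_n+K\varphi_n^2$.

For late $H$ we have $\mu_n\le1/2$. By (20), $\prod_H(1-\mu_n)\ge\Lambda:=e^{-2(3+KM)}$. Summing (19) gives $\sum_H\gamma_ns_n\le4/\kappa$. Let $\bar s=\max_Hs_n$, and choose $H$ so late that
$$\bar s\le\frac{\Lambda a^*}6,\qquad2C_1\bar s\Big(\frac8{\kappa\Lambda a^*}+M\Big)\le\frac{\Lambda a^*}4 .$$
At the start of $H$ we have $\mathcal N_n\ge3a^*/4$. Induction using (23) now gives, for $\min H\le n\le\max H+1$,
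$$\mathcal N_n\ge\frac{\Lambda a^*}2+\frac{c_1\Lambda}2\sum_{k\in H,\,k<n}\alpha_kf_{k+1}.$$
At each step in $H$ this bound gives $s_n\le\mathcal N_n/3$, and hence $s_n\le a_n/2$, as required.

The stage ends with $f_n=0$ and $\|x_n\|\ge c_1\Lambda\delta/2$. This bound does not depend on $j$, so (P3) holds.

It remains to check (P2). In stage $j$, the function $\tilde\xi_n$ depends only on $X_{j-1}$ or only on $X_j$. The digits are independent, and functions of finitely many digits are dense in $L_4$. So every weak limit of a subsequence of $\{\tilde\xi_n\}$ is constant. Also $b_n\to0$, since $b_n\le2^{1-j}$ in stage $j$. Finally, if $\langle x_n,k_n\rangle\to0$ along a subsequence, then $\int\tilde\xi_n\to0$ along it by (22) and (17). □

Our last theorem shows that balance cannot be omitted from Theorem 3.4(ii).

**Theorem 3.7** *Let $E$ be 2-uniformly convex and uniformly smooth, but not balanced, and let $\vartheta\in(0,1)$. Then there are finitely many lines $C_i$ through $0$ and an effective schedule with the following property. The sequence (1) with $A_i=0$, $B_i$ the normal cone operator of $C_i$, $T_i=U_i=\mathrm{Id}$, $v=0$ and $\theta_n\equiv-\vartheta$ is unbounded for suitable $x_0=x_1$.*

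*Proof* By Lemma 3.3(i), there are $\xi,h\in E^*$ with $\langle J^{-1}\xi,h\rangle=0$ and $\|\xi+\vartheta h\|>\|\xi-h\|$. Put $\bar t=\vartheta/(1-\vartheta)$. The function $\|\xi+th\|$ is convex and has its positive minimum at $t=0$. Hence $\|\xi+\bar th\|>\|\xi-h\|$.

Let $e_t=J^{-1}(\xi+th)/\|\xi+th\|$. By Lemma 2.1,
$$1-\langle e_t,Je_{t'}\rangle=\tfrac12\phi(e_t,e_{t'})\le C|t-t'|^2.$$
A sufficiently fine partition $\bar t=t_0>\dots>t_r=-1$ therefore satisfies
$$\mu:=\frac{\|\xi+\bar th\|}{\|\xi-h\|}\prod_{j=1}^r\langle e_{t_j},Je_{t_{j-1}}\rangle>1 .$$

We process one line at each step. For a unit vector $e$, a step on $\mathbb Re$ reads
$$x_{n+1}=(1-\alpha_n)\big\langle e,(1+\vartheta)Jx_n-\vartheta Jx_{n-1}\big\rangle\,e .$$
If $\alpha_n$ is replaced by $0$, repeated steps on this line converge to
$$\frac{\langle e,Jx_n-\vartheta Jx_{n-1}\rangle}{1-\vartheta}\,e.\tag{24}$$

Define a cycle to be one step on $\mathbb Re_0$, followed by $k\ge2$ steps on each of $\mathbb Re_{t_0},\dots,\mathbb Re_{t_r}$. A cycle acts linearly on the pairs $(s,s')$ with $(x_n,x_{n-1})=(se_{-1},s'e_{-1})$. For $\alpha_n=0$, its matrix converges as $k\to\infty$ to a matrix $\mathcal M$ with range in $\mathbb R(1,1)$.

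We compute $\mathcal M(1,1)$. Starting from $Jx_n=Jx_{n-1}=\xi-h$, the first step gives $Jx_{n+1}=\xi$. By (24), the steps on $\mathbb Re_{t_0}$ lead in the limit to $J^{-1}(\xi+\bar th)$. Each further line multiplies the coefficient by $\langle e_{t_j},Je_{t_{j-1}}\rangle$. Thus $\mathcal M(1,1)=\mu(1,1)$.

Fix a small $\varepsilon>0$. Every matrix sufficiently close to $\mathcal M$ maps the cone $\{s>0,\ |s'-s|\le\varepsilon s\}$ into itself and multiplies $s$ by at least $(1+\mu)/2$. Choose $k$ large, and then $\alpha_n=\varepsilon'/n$ with $\varepsilon'$ small, so that every cycle has such a matrix. The sequence starting from $x_0=x_1=e_{-1}$ is then unbounded. The lines are used periodically, so the $\ell_i$ are bounded and the schedule is effective. □

## 4 Applications

### 4.1 Small weights and long gaps

**Corollary 4.1** *Let $\sum\alpha_n=\infty$. Suppose that for each $i\in I$, either $\alpha_n\ell_i(n)^2\to0$ or $\alpha_n=o(\gamma_{n,i})$. Then the schedule is effective.*

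*Proof* We show that $\rho_i(n)\to0$. For $k\in Q_i(n)$ we have $k\ge n/2$ and $\ell_i(k)\ge\ell_i(n)/2$. Hence
$$\rho_i(n)\le8\sup_{k\ge n/2}\alpha_k\ell_i(k)^2,$$
which settles the first case. Minimality of $\ell_i(n)$ gives $\ell_i(n)\gamma_i(Q_i(n))\le2$, which settles the second. □

If $\alpha_n\to0$, the first alternative covers weights bounded away from zero, as well as cyclic and intermittent controls. In these cases each $\ell_i$ is bounded.

### 4.2 The multiple-set split feasibility problem

**Theorem 4.2** *Let $E=L_p$ with $1<p\le2$, and let $F$ be uniformly convex and smooth. For $i\in\mathbb N$, let $C_i\subset E$ and $K_i\subset F$ be closed and convex, and let $T_i:E\to F$ be bounded and linear. Assume that $\Omega=\bigcap_i(C_i\cap T_i^{-1}K_i)\ne\emptyset$.*

*Let $i(n)-1$ be the exponent of $2$ in $n$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. With $i=i(n)$, define*
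$$\begin{cases}Jw_n=Jx_n+\vartheta(Jx_n-Jx_{n-1}),\\ e_n=T_iw_n-P_{K_i}T_iw_n,\\ y_n=\Pi_{C_i}J^{-1}(Jw_n-r_nT_i^*J_Fe_n),\\ Jx_{n+1}=\alpha_nJv+(1-\alpha_n)Jy_n,\end{cases}$$
*where $r_n=\|e_n\|^2/(d\|T_i^*J_Fe_n\|^2)$ if $e_n\ne0$, and $r_n=0$ otherwise. There is $\vartheta_p>0$, depending only on $p$, such that $x_n\to\Pi_\Omega v$ strongly for every $\vartheta\in[0,\vartheta_p]$.*

*Proof* The metric projection $P_{K_i}$ is 1-generalized demimetric, and $\mathrm{Id}-P_{K_i}$ is demiclosed at $0$ [18]. Take $A_i=0$, and let $B_i$ be the normal cone operator of $C_i$. The index $i$ recurs every $2^i$ steps, so $\ell_i$ is bounded. Now apply Corollary 4.1, Lemma 3.3(ii) and Theorem 3.4 with $\sigma=1/2$ and $\theta^*=0$. □

## 5 Examples

**Example 5.1** Let $I=\{1,2\}$, $\alpha_n=1/(n+1)$ and $s>1$. Process only the first constraint at the times $\lfloor k^s\rfloor$, and only the second at all other times.

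Then $\ell_2$ is bounded and $\ell_1(n)=O(n^{1-1/s})$. So the schedule is effective for $s<2$. For $s\ge2$, the function $\rho_1$ is bounded away from zero on the middle halves of the gaps. These carry a fixed proportion of $\alpha(W_N)$, so (W) fails. Thus the algorithm converges for all problems satisfying (H) and (S), with $\theta_n\in[0,\theta^*]$, exactly when $s<2$.

By contrast, the evenly spread weights $\gamma_{n,1}=(1-\alpha_n)n^{-b}$ are effective for every $b\in(0,1)$. Convergence is therefore not determined by the growth of the total weight given to a constraint.

**Example 5.2** Let $E^*$ be the Day–James plane with norm
$$\|(s,t)\|=\begin{cases}(s^2+t^2)^{1/2},&st\ge0,\\(s^4+t^4)^{1/4},&st\le0.\end{cases}$$
This norm is strictly convex, and its square has a Lipschitz gradient. Hence $E$ is 2-uniformly convex and uniformly smooth.

For any $\vartheta>0$, inequality (7) fails at $\xi=(1,0)$ and $h=(0,t)$ when $t>0$ is small. By Theorem 3.7, every constant extrapolation parameter in $(0,1)$ can produce unbounded iterates in this plane.

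## 6 Conclusions

Under (H) and (S), the effective schedules are exactly those for which algorithm (1), with arbitrary $\theta_n\in[0,\theta^*]$, converges strongly to $\Pi_\Omega v$ on every problem. The balanced spaces are exactly those in which a small constant extrapolation can always be used.

The necessity of (W) concerns the full class of problems in (H). We do not claim it for Hilbert spaces alone, or for nonexpansive mappings alone. The bound on $\vartheta$ in Theorem 3.4 has not been optimized, and it would be useful to find the best bound in $L_p$.
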